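# Sharp Limits on the Value of State Information in Query-Based Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that tracks a continuous-time Markov chain (CTMC) can time its next query using the state in the last reply, the age of that reply, or neither. We determine how much this information can be worth. Our results cover all finite irreducible CTMCs under i.i.d. two-way delays of finite mean, with one packet in flight at a time and no cap on the wait. Performance is measured by the error probability, which is one minus the mean binary freshness.

If the best query policy with the martingale estimator has error $\varepsilon$, then a constant wait has error $O(\varepsilon^{2/3})$. The guarantee becomes $O(\varepsilon^{1/2})$ if the competitor may either use any estimator or let the source push updates, and $O(\varepsilon^{1/3})$ if it may do both. In each case the wait depends only on $\varepsilon$ and the delay distribution, and the constants are absolute. One family of five-state birth–death chains attains all four exponents. On a fixed channel, the gain from state-aware querying is bounded over all sources if and only if the round-trip delay has finite variance. In contrast, under the martingale estimator, the age of the reply is worth at most an absolute constant factor.

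## I. Introduction

Shared compute units and other stateful resources are often modeled as Markov sources that must be tracked from a distance. For a source $X(t)$ with estimate $\hat X(t)$, a standard measure of success is the mean binary freshness (MBF) $\mathbb E[\Delta]$. We work with its complement, the error

$$\mathcal E=1-\mathbb E[\Delta]=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathbf 1\{X(t)\ne\hat X(t)\}\,dt .$$

In query-based sampling, the monitor requests the state, and both the request and the reply are delayed. Liyanaarachchi, Ulukus and Akar [1] showed that waiting before the next query can improve the MBF. They considered waits that are constant, that use the age of the reply, that use the reported state, and that use both. They compared these numerically on binary chains with the martingale estimator, which displays the last received sample.

That comparison raises a general question. How much accuracy can be lost by ignoring the content of the replies, by keeping the simplest estimator, or by leaving control at the monitor?

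In this work, we answer this question up to absolute constants, for i.i.d. delays of finite mean, one packet in flight, and uncapped waits. Suppose that the best constant wait has error $\delta$. The smallest order of error that a more capable scheme can have, over all finite irreducible CTMCs and all such delays, is

| | martingale estimator | arbitrary estimator |
|---|---|---|
| state-independent queries | $\delta$ | $\delta$ |
| state-aware queries | $\delta^{3/2}$ | $\delta^{2}$ |
| source pushes updates | $\delta^{2}$ | $\delta^{3}$ |

Each entry is a lower bound for every instance, and a single example attains all of them. We also give an explicit waiting rule that is within a constant factor of the best query policy under the martingale estimator. Finally, we identify the channels on which state-aware querying has unbounded gain. Reversibility is not assumed. Our constants are large and have not been optimized.

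## II. Related Work

Query-based sampling of CTMCs with Poisson queries and instantaneous replies was studied in [2]. It was extended to non-martingale estimators and state-dependent rates in [3]. Observation-dependent sampling of discrete-time chains is optimized through Markov decision processes in [4]–[6], and [7] is a recent survey. The closest work is [1], whose delay model we adopt. These papers optimize a given instance. We are not aware of earlier bounds on the gaps between the above classes that hold uniformly over sources and delays.

The benefit of waiting for the age of information was established in [8], and for two-way delays in [9]. For the Wiener process, signal-aware sampling reduces the mean squared error by a factor of three at a given sampling rate [10]; see [11] for random delays. Our results show that for finite chains under binary freshness, no constant factor suffices.

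Comparisons of this kind are called adaptivity gaps in stochastic optimization [12]. We use two classical ideas: Kingman's elementary inequalities for the functions $P_{ii}(t)$ [13], and the break-even principle of rent-or-buy problems [14].

## III. System Model

Let $X(t)$ be an irreducible CTMC on $\{1,\dots,S\}$, $S\ge2$, with generator $Q$, transition matrices $P(t)=e^{Qt}$ and stationary distribution $\pi$. We take $X(0)\sim\pi$. The forward delays $Y_k$ and backward delays $D_k$ are nonnegative i.i.d. sequences, independent of each other and of $X$. The round-trip delay $Z=Y+D$ has mean $\mu\in(0,\infty)$. Sample $k$ is taken at time $G_k$ and delivered at $T_k=G_k+D_k$, with $T_0=0$. The two ends may share an independent random seed.

In a *pull* scheme, $G_k=T_{k-1}+W_k+Y_k$. The wait $W_k\in[0,\infty]$ is any function of the seed and the earlier replies, including their time stamps. The scheme is *state-independent* if the waits do not use the reported states. Unlike [1], we impose no maximum wait.

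In a *push* scheme, each delivery is acknowledged at once. The source chooses $G_k\ge T_{k-1}+Y_k$ causally, using the path of $X$, the seed and the delays $Y_1,D_1,\dots,Y_k$. A packet may carry everything the source knows. Every pull scheme can be emulated in this way.

An *estimator* is any function of the time, the seed and the time-stamped packets delivered so far. This includes the maximum a posteriori estimator and inference from silence. The *martingale estimator* displays $c_k=X(G_k)$ on $[T_k,T_{k+1})$, with $c_0=1$.

We denote the infimum errors as follows:

- $\mathcal E_{\rm cw}$ for constant waits with the martingale estimator. The error of the particular wait $t$ is $\mathcal E_{\rm cw}(t)$.
- $\mathcal E_{\rm ind}$ for state-independent pull schemes with any estimator.
- $\mathcal E_{\rm pull}$ and $\mathcal E_{\rm push}$ for all pull and all push schemes. A superscript $M$ restricts them to the martingale estimator.

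We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## IV. Mean Binary Freshness

In this section, we evaluate two of the optimal errors up to constants. Define

$$e_i(t)=1-P_{ii}(t),\qquad u_i(t)=\max_{0\le r\le t}e_i(r),\qquad H(t)=\sum_i\pi_iu_i(t).$$

Call $u:[0,\infty)\to[0,1]$ a *profile* if it is continuous, nondecreasing and subadditive, and vanishes exactly at $0$. Since $P_{ii}(s+t)\ge P_{ii}(s)P_{ii}(t)$, each $e_i$ is subadditive. Hence $u_i$ and $H$ are profiles.

The *break-even wait* $w(u)$ of a profile is the unique solution of

$$w\,u(w)=\mathbb E[Z\,u(Z)] .\tag{1}$$

It balances the staleness accumulated during a wait against that of a round trip. Let $\beta(u)=u(w(u))$.

**Theorem 1.** *For every source and delay distribution of Section III, the following hold.*

*(a) $\beta(H)/68\le\mathcal E_{\rm ind}\le\mathcal E_{\rm cw}\le6\beta(H)$.*

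*(b) Let $\Lambda=\sum_i\pi_i\beta(u_i)$. Then $\mathcal E^M_{\rm pull}\ge\Lambda/25$. With the martingale estimator, the policy that waits $w(u_i)$ after a reply reporting state $i$ has error at most $444\Lambda$.*

The proof is given in Appendix C, using tools from Appendices A and B. The policy in (b) requires one scalar equation per state and ignores the age of the reply. Thus, in both settings of Theorem 1, the age is worth at most a constant factor.

**Remark 1.** It is left unexplained in [1] why the greedy and state-independent policies agree in all the experiments there. For a binary chain, $P_{ii}(t)=\pi_i+(1-\pi_i)e^{-\lambda t}$, where $\lambda$ is the sum of the two rates. Under the martingale estimator, each per-state greedy objective and the state-independent objective are therefore increasing affine functions of the same cycle average of $e^{-\lambda t}$. They have the same maximizers. Moreover, $u_1$, $u_2$ and $H$ are proportional, so $\Lambda=\beta(H)$. Binary chains thus show only a bounded gap between $\mathcal E_{\rm cw}$ and $\mathcal E^M_{\rm pull}$.

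## V. Waiting Policies

### A. A Source-Independent Waiting Policy

For a target $\delta\in(0,1]$, let $\tau_\delta>0$ solve

$$\tau^2=\mathbb E\big[Z\min\{Z,\tau/\delta\}\big].\tag{2}$$

The solution exists and is unique, because the right side divided by $\tau^2$ decreases continuously and strictly from $\infty$ to $0$. This wait is a truncated root mean square of the round-trip delay. It is at most $\mu/\delta$ and does not depend on the source. Our main result compares it with every scheme of Section III.

**Theorem 2.** *For every source and delay distribution of Section III and every $\delta\in(0,1]$,*

$$\mathcal E_{\rm cw}(\tau_\delta)\lesssim\delta+\min\left\{\frac{\mathcal E^M_{\rm pull}}{\sqrt\delta},\ \frac{\mathcal E_{\rm pull}}{\delta},\ \frac{\mathcal E^M_{\rm push}}{\delta},\ \frac{\mathcal E_{\rm push}}{\delta^2}\right\}.$$

**Corollary 1.** *Under the same assumptions,*

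$$\mathcal E_{\rm cw}\lesssim\min\left\{(\mathcal E^M_{\rm pull})^{2/3},\ \mathcal E_{\rm pull}^{1/2},\ (\mathcal E^M_{\rm push})^{1/2},\ \mathcal E_{\rm push}^{1/3}\right\}.$$

Theorem 2 is proved in Appendix D, and Corollary 1 follows by optimizing $\delta$. The proof plays two requirements against each other. No estimator can accurately predict when a CTMC changes state, so an accurate scheme must sample often while the source is active. Each sample, however, blocks the channel for a round trip, and further changes are missed during that time.

### B. Waiting Policies on a Fixed Channel

We next fix the delays and let only the source vary.

**Theorem 3.** *Fix the delay distributions. If $\mathbb E[Z^2]<\infty$, then every source satisfies*

$$\mathcal E_{\rm cw}\lesssim\big(\mathbb E[Z^2]/\mu^2\big)^{3/2}\,\mathcal E_{\rm pull}.$$

*If $\mathbb E[Z^2]=\infty$, then $\mathcal E_{\rm ind}/\mathcal E^M_{\rm pull}$ is unbounded over four-state birth–death chains.*

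The proof is given in Appendix E. In particular, with deterministic or exponential delays, no query policy and estimator can beat the best constant wait by more than an absolute factor.

## VI. An Extremal Example

For $\delta\in(0,1/2]$, consider the birth–death chain on $\{1,\dots,5\}$ with rates

$$q_{12}=q_{21}=1,\quad q_{23}=\delta^2,\quad q_{32}=\delta^3,\quad q_{34}=q_{43}=\delta^4,\quad q_{45}=q_{54}=\delta^3 .$$

Its stationary distribution is proportional to $(\delta,\delta,1,1,1)$. Let $Y=0$. Let $D=L:=\delta^{-3}$ with probability $\delta^4$, and $D=0$ otherwise. Thus $\mu=\delta$.

**Theorem 4.** *In this example,*

$$\mathcal E_{\rm cw}\asymp\mathcal E_{\rm ind}\asymp\delta,\qquad \mathcal E^M_{\rm pull}\asymp\delta^{3/2},\qquad\mathcal E_{\rm pull}\asymp\mathcal E^M_{\rm push}\asymp\delta^2,\qquad\mathcal E_{\rm push}\asymp\delta^3 .$$

*Hence none of the exponents in Corollary 1 can be increased.*

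The proof is given in Appendix F. Informally, the chain spends a fraction of order $\delta$ of its time in bursts on $\{1,2\}$. A state-independent monitor cannot query fast enough to follow them, because late replies are costly in states $4$ and $5$.

A state-aware monitor can query at rate $n$ during bursts only, at an error of about $\delta/n+n\delta^2$. Displaying state $3$ when such a query is answered late reduces the second term to $n\delta^3$. A push scheme removes the first term while keeping $n$ of order one.

## VII. Conclusion

We have determined the worst-case value of state information for tracking a finite CTMC over a channel with i.i.d. two-way delays and one packet in flight. Relative to a constant wait, the largest possible gain is polynomial, with an exponent set by the estimator and by which end controls the sampling. For queries, a channel permits unbounded gains exactly when its delay has infinite variance. The best constants, the exact exponent relating $\mathcal E_{\rm pull}$ to $\mathcal E_{\rm push}$, and the case of several packets in flight remain open.

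## Appendix A: Profiles and Prediction

**Lemma 1.** *Let $u$ be a profile, $w=w(u)$, and $t,\ell>0$.*

*(i) $u(t)\le\lceil t/\ell\rceil u(\ell)$.*

*(ii) $w\ge\mu/2$ and $w\beta(u)\le\mu$. Also, $\beta(u)$ lies between $u(t)$ and $\mathbb E[Zu(Z)]/t$.*

*(iii) If $D'$ is an independent copy of $D$, then*

$$\frac1{t+\mu}\,\mathbb E\int_{D'}^{D'+t+Z}u(r)\,dr\le3u(t)+\frac{3\,\mathbb E[Zu(Z)]}t .$$

*Proof.* Part (i) follows from subadditivity and monotonicity. For (ii), note that

$$\mu\ge wu(w)=\mathbb E[Zu(Z)]\ge u(w)\,\mathbb E[Z;Z>w]\ge u(w)(\mu-w).$$

The last claim in (ii) holds because $u(t)$ increases, $\mathbb E[Zu(Z)]/t$ decreases, and the two meet at $t=w$.

For (iii), bound the integrand by $u(D')+u(t)+u(Z)$. The left side is then at most $u(t)+2\mathbb E[u(Z)]+\mathbb E[Zu(Z)]/t$. Now use $u(Z)\le u(t)+Zu(Z)/t$. ∎

By [1, Theorem 1 and Lemma 1], $\mathcal E_{\rm cw}(t)$ equals the left side of (iii) with $u$ replaced by $h=\sum_i\pi_ie_i$. Since $h\le H$,

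$$\mathcal E_{\rm cw}(t)\le3H(t)+3\,\mathbb E[ZH(Z)]/t.\tag{3}$$

The next lemma bounds the cost of displaying one state.

**Lemma 2.** *For every initial distribution, state $c$ and $z\ge0$,*

$$\int_0^z\mathbb P(X(t)\ne c)\,dt\ge z\,u_c(z)/8 .$$

*Proof.* Let $\psi(t)=\mathbb P(X(t)\neq c)$. The Markov property gives $\psi(t+r)\ge(1-\psi(t))e_c(r)$, so $\psi(t)+\psi(t+r)\ge e_c(r)$. Choose $r\le z/2$ with $e_c(r)=u_c(z/2)\ge u_c(z)/2$, and integrate over $t\in[0,z/2]$. ∎

To handle arbitrary estimators, we test each state at its own lag. Let $\mathcal F_s$ be the filtration generated by the path of $X$ up to time $s$, together with the seed and *all* the delays. The source is strong Markov in this filtration.

Given $\ell>0$, continuity provides $r_j\in[0,\ell]$ with $e_j(r_j)=u_j(\ell)/2\le1/2$. Given $X(s)=j$, each of the events $\{X(s+r_j)=j\}$ and $\{X(s+r_j)\ne j\}$ then has probability at least $u_j(\ell)/2$. Hence every $\mathcal F_s$-measurable guess $g$ satisfies

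$$\mathbb E\Big[\big|\mathbf 1\{X(s+r_j)=j\}-\mathbf 1\{g=j\}\big|\ \Big|\ \mathcal F_s\Big]\ge\tfrac12u_j(\ell)\,\mathbf 1\{X(s)=j\}.\tag{4}$$

We will integrate (4) over time and then sum over $j$, using

$$\sum_j\big|\mathbf 1\{x=j\}-\mathbf 1\{y=j\}\big|=2\cdot\mathbf 1\{x\ne y\}.\tag{5}$$

Let $\Phi_i(z)=\int_0^z(1-\max_jP_{ij}(t))\,dt$. This is the least expected stale time over an interval of length $z$ that starts in state $i$ and brings no new information.

**Lemma 3.** *For $z>0$ and $b\ge z/2$,*

$$\int_0^b\mathbb E_i\big[u_{X(t)}(z/2)\big]\,dt\le64\,(b/z)^2\,\Phi_i(z).$$

*Proof.* Let $v(j)=u_j(z/2)$, and let $g(t)$ maximize $P_{ij}(t)$ over $j$. Apply (4) with $\ell=z/2$ and the guess $g(s+r_j)$. Integrating over $s\in[0,z/2]$ and using (5) gives

$$\int_0^{z/2}(P(t)v)(i)\,dt\le4\Phi_i(z).$$

For every integer $n\ge0$, since $v\le1$,

$$(P(nz/2)v)(j)\le v(j)+e_j(nz/2)\le(n+1)v(j).$$

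The integral of $(P(t)v)(i)$ over $[nz/2,(n+1)z/2]$ is therefore at most $4(n+1)\Phi_i(z)$. Sum over $n<N=\lceil2b/z\rceil$, and use $N(N+1)/2\le N^2\le16(b/z)^2$. ∎

## Appendix B: Time Averages

Fix a scheme with error $\varepsilon$, and horizons $T\to\infty$ along which its expected stale fraction tends to $\varepsilon$. Write $\langle\xi\rangle=T^{-1}\mathbb E\int_0^T\xi(s)\,ds$. Relations between time averages are understood up to terms that vanish along these horizons, with all other parameters fixed.

**Blackouts.** Define the $k$th *blackout* $[\sigma_k,\sigma_k+Z_k)$ by

- $\sigma_k=T_{k-1}+W_k$ and $Z_k=Y_k+D_k$ for a pull scheme;
- $\sigma_k=G_k$ and $Z_k=D_k+Y_{k+1}$ for a push scheme.

In both cases, the blackouts are disjoint and $\sigma_k\le G_k\le\sigma_{k+1}$. The $Z_k$ are i.i.d. copies of $Z$, and $Z_k$ is independent of $(X,\sigma_1,\dots,\sigma_k)$. Each $\sigma_k$ is a stopping time, and the estimate throughout blackout $k$ is $\mathcal F_{\sigma_k}$-measurable.

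Let $K=\#\{k:\sigma_k\le T\}$. Since $\sigma_k\ge Z_1+\dots+Z_{k-1}$, the elementary renewal theorem gives $\mathbb E[K]=O(T)$. The expected amount by which blackout $K$ overruns $T$ is at most

$$\sqrt T+\mathbb E[K]\,\mathbb E[Z;Z>\sqrt T]=o(T),$$

uniformly over schemes. Counting only the errors made in blackouts therefore gives

$$\varepsilon\ge\mathbb E[C(Z)],\qquad C(z):=\frac1T\,\mathbb E\sum_{k\le K}\Phi_{X(\sigma_k)}(z).\tag{6}$$

By Fatou's lemma, asymptotic lower bounds on $C(z)$ for each fixed $z$ may be substituted into (6).

**The next delivery.** Let $R(s)$ be the delivery time of the first sample taken strictly after $s$, with $R(s)=\infty$ if there is none. On $[s,R(s))$, the estimate equals an $\mathcal F_s$-measurable path $g_s$, obtained by giving the estimator only the packets sampled by time $s$. For a pull scheme, $R(s)$ is itself $\mathcal F_s$-measurable.

**Lemma 4.** *For $\ell>0$ and events $A_s\in\mathcal F_s$,*

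$$\big\langle u_{X(s)}(\ell)\mathbf 1_{A_s}\big\rangle\le4\varepsilon+2\big\langle\mathbf 1_{A_s}\mathbf 1\{R(s)\le s+\ell\}\big\rangle .$$

*Proof.* Let $\chi_j(t)=|\mathbf 1\{X(t)=j\}-\mathbf 1\{\hat X(t)=j\}|$. Applying (4) to the guess $g_s(s+r_j)$ gives

$$\tfrac12u_j(\ell)\,\mathbb P(X(s)=j,A_s)\le\mathbb E[\chi_j(s+r_j)]+\mathbb P(X(s)=j,A_s,R(s)\le s+\ell).$$

Average over $s$, which removes the shifts $r_j$. Then sum over $j$ using (5). ∎

Let $N_b(s)=\#\{k:s-b\le\sigma_k\le s\}$.

**Lemma 5.** *For $b,\ell>0$ and $x\ge1$,*

$$\big\langle\mathbf 1\{N_b(s)<x,\ R(s)\le s+\ell\}\big\rangle\le3x\ell/b .$$

*Proof.* Consider a window $[a,a+b)$ and a time $s$ in it that satisfies both conditions. Since $\sigma_k\le G_k\le\sigma_{k+1}$, at most $N_b(s)+1$ samples are taken in $[a,s]$. The next sample is thus among the first $\lfloor x+2\rfloor$ samples taken from time $a$ onward, and $s$ lies within $\ell$ before it. Such times $s$ have total length at most $3x\ell$. Sum over consecutive windows. ∎

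## Appendix C: Proof of Theorem 1

**Part (a).** Let $w=w(H)$ and $\beta=\beta(H)$. The upper bound is (3) with $t=w$.

Consider a state-independent scheme, and let $\nu=\mathbb E[K]/T$. Its schedule is independent of $X$. Lemma 4 with $\ell=w$ and $A_s=\{R(s)>s+w\}$ gives $\beta\langle\mathbf 1_{A_s}\rangle\le4\varepsilon$. If $A_s$ fails, then $s$ lies within $w$ before a sample. Hence $1-\langle\mathbf 1_{A_s}\rangle\le\nu w$, and

$$\beta\le4\varepsilon+\nu w\beta .$$

Lemma 3 with $b=z/2$ gives $\sum_i\pi_i\Phi_i(z)\ge zH(z/2)/32\ge zH(z)/64$. Since $X(\sigma_k)\sim\pi$ given $\sigma_k$, (6) yields $64\varepsilon\ge\nu\,\mathbb E[ZH(Z)]=\nu w\beta$. Therefore $\beta\le68\varepsilon$.

**Part (b), lower bound.** Write $w_i=w(u_i)$ and $\beta_i=\beta(u_i)$. For any wait $t\ge0$, (1) and Lemma 1(ii) give

$$\mathbb E[(t+Z)u_i(t+Z)]\ge tu_i(t)+w_i\beta_i\ge\beta_i\max\{t,w_i\}\ge\beta_i(t+\mu)/3 .\tag{7}$$

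Take a pull scheme with the martingale estimator. For horizon $T$, cut short at $T$ any wait that would extend beyond it. This changes nothing before $T$, and the last cycle now overruns $T$ by $o(T)$ in expectation.

During the cycle $[T_{k-1},T_k)$, the display is $c_{k-1}$. The length $W_k+Z_k$ is $\mathcal F_{T_{k-1}}$-measurable, and $Z_k$ is independent of $(T_{k-1},W_k,c_{k-1})$. Apply Lemma 2 at time $T_{k-1}$, and then (7). Given $T_{k-1}$, $W_k$ and $c_{k-1}$, the expected stale time of the cycle is at least $\beta_{c_{k-1}}/24$ times its expected length. Summing over the cycles that start before $T$ gives

$$24\varepsilon\ge\langle\beta_{\hat X(s)}\rangle\ge\langle\beta_{X(s)}\rangle-\varepsilon=\Lambda-\varepsilon .$$

**Part (b), upper bound.** Under the waits $w_i$, the reported states form an irreducible Markov chain, so the Markov renewal reward theorem applies. Let $\nu_i$ be the rate of replies reporting $i$. The fraction of time displaying $i$ is $\rho_i=\nu_i(w_i+\mu)$. Let $a_i$ be the stale fraction of that time, so that the error is $\sum_i\rho_ia_i$.

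Lemma 1(iii) gives $a_i\le6\beta_i$. Also $\rho_i(1-a_i)\le\pi_i$, since $i$ is displayed correctly only when $X=i$.

Let $\mathcal B=\{i:\beta_i>1/12\}$. Outside $\mathcal B$ we have $a_i\le1/2$, and so $\rho_i\le2\pi_i$. These states contribute at most $12\Lambda$. For $i\in\mathcal B$, Lemma 1(ii) gives

$$\rho_ia_i\le\nu_i\cdot3w_i\cdot6\beta_i\le18\mu\nu_i .$$

It remains to bound the rate of samples in $\mathcal B$. Every wait is at least $\mu/2$. Thus, for $r\in[0,\mu/2]$, the time $\sigma_k-r$ is a stopping time determined at $T_{k-1}$. Given $\sigma_k$ and $X(\sigma_k-r)=j\notin\mathcal B$, the probability that $c_k\in\mathcal B$ is at most

$$\mathbb E[u_j(r+Y)]\le\big(1+(r+\mu)/w_j\big)\beta_j\le4\beta_j .$$

For $j\in\mathcal B$, this probability is at most $1\le12\beta_j$. Integrate over $r$ and sum over $k\le K$. The intervals $(\sigma_k-\mu/2,\sigma_k)$ are disjoint, so

$$\frac\mu2\sum_{i\in\mathcal B}\nu_i\le12\langle\beta_{X(s)}\rangle=12\Lambda .$$

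The states in $\mathcal B$ therefore contribute at most $432\Lambda$. ∎

## Appendix D: Proof of Theorem 2

Rescale time so that $\tau_\delta=1$, and let $\eta=H(1)$. By (2), $\mathbb E[Z\min\{Z,1/\delta\}]=1$. The event $\{Z\le1/2\}$ contributes at most $1/4$ to this expectation. Hence

$$\mathbb E\big[Z\min\{Z,1/\delta\};Z>\tfrac12\big]\ge\tfrac34,\qquad\mathbb E\big[Z;Z>\tfrac12\big]\ge\tfrac34\delta.\tag{8}$$

For $z>1$, we have $H(z)\le\min\{1,2\eta z\}\le(\delta+2\eta)\min\{z,1/\delta\}$. Thus $\mathbb E[ZH(Z)]\le\delta+3\eta$, and (3) gives

$$\mathcal E_{\rm cw}(1)\le3\delta+12\eta .$$

We may therefore assume $\eta\ge\delta$. It suffices to prove that the error $\varepsilon$ of a scheme in the four classes is, respectively, $\gtrsim\eta\sqrt\delta$, $\eta\delta$, $\eta\delta$ and $\eta\delta^2$.

### 1) Pull with the martingale estimator

If $w_i\ge\sqrt\delta/2$, Lemma 1(i) gives $u_i(1)\le3\beta_i/\sqrt\delta$. Otherwise, (1) and (8) give

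$$\beta_i=\frac{\mathbb E[Zu_i(Z)]}{w_i}\ge\frac2{\sqrt\delta}\cdot\frac{u_i(1)}2\cdot\frac{3\delta}4=\frac34\sqrt\delta\,u_i(1).$$

In both cases $\beta_i\ge\sqrt\delta\,u_i(1)/3$. Theorem 1(b) now gives $\varepsilon\ge\eta\sqrt\delta/75$.

### 2) Pull with any estimator

Let $f(s)=u_{X(s)}(1/4)$, so that $\langle f\rangle=H(1/4)\ge\eta/4$. Take $z>1/2$ and $b\ge z/2$. Lemma 3 and the strong Markov property give, for both pull and push schemes,

$$C(z)\ge\frac{z^2}{64b^2}\cdot\frac1T\,\mathbb E\sum_{k\le K}\int_{\sigma_k}^{\sigma_k+b}f(s)\,ds\ge\frac{z^2}{64b^2}\langle fN_b\rangle.\tag{9}$$

We may assume $\varepsilon\le\eta\delta/832$. Let $\ell=\delta/48$. By Lemma 1(i), $f(s)\le(13/\delta)u_{X(s)}(\ell)$. For a pull scheme, Lemma 4 applies to $A_s=\{R(s)>s+\ell\}$ and gives

$$\langle f\,\mathbf 1\{R(s)>s+\ell\}\rangle\le52\varepsilon/\delta\le\eta/16 .$$

For $b\ge1$, Lemma 5 with $x=b$ then yields

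$$\langle f\,\mathbf 1\{N_b<b\}\rangle\le\eta/16+3\ell\le\eta/8 .$$

Consequently $\langle fN_b\rangle\ge b\eta/8$. Taking $b=2z$ in (9) gives $C(z)\ge\eta z/1024$ for $z>1/2$. By (6) and (8), $\varepsilon\gtrsim\eta\delta$.

### 3) Push with the martingale estimator

We may assume $\varepsilon\le\eta/32$. Call sample $k$ a *switch* if $c_k\ne c_{k-1}$. Let $\nu'T$ be the expected number of switches with $k\le K$.

If $X(s)\ne X(s+r)$, then either the estimate is wrong at one of these two times, or a switch is delivered between them. Hence $h(r)\le2\varepsilon+\nu'r$, uniformly for $r\le1$. Lemma 2 gives $\int_0^1h(r)\,dr\ge\eta/8$. It follows that $\nu'\ge\eta/8$.

Let $b=16/\delta$, and let $M(s)$ count the switches $k\le K$ with $G_k\in[s-b,s]$. Consecutive switches carry different states. So at least $(M(s)-1)/2$ of those counted carry a state other than $X(s)$. Integrating over $s\in[0,T+b]$ gives

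$$\mathbb E\sum_{k\le K}\int_{G_k}^{G_k+b}\mathbf 1\{X(s)\ne c_k\}\,ds\ge\frac{b\nu'T-(T+b)}2 .$$

By the strong Markov property, the left side is at most $b\,\mathbb E\sum_{k\le K}u_{c_k}(b)$. Therefore

$$U:=\frac1T\,\mathbb E\sum_{k\le K}u_{c_k}(b)\ge\frac12\Big(\frac\eta8-\frac\delta{16}\Big)\ge\frac\eta{32}.$$

During blackout $k$, the monitor displays $c_{k-1}$ for a time $D_k$, and then $c_k$ for a time $Y_{k+1}$. Both delays are independent of $(G_k,c_{k-1},c_k)$. Let $\omega(y)=y\min\{1,y/b\}$. Lemma 1(i) gives $yu_c(y)\ge\omega(y)u_c(b)/2$. Apply Lemma 2 to both parts of each blackout and sum over $k\le K$. Shifting the index from $c_{k-1}$ to $c_k$ changes the sum by $O(1)$, so

$$\varepsilon\ge\frac U{16}\,\mathbb E[\omega(D)+\omega(Y)].$$

Finally, $\omega(D)+\omega(Y)\ge\omega(Z/2)\ge\omega(Z)/4$, and

$$\mathbb E[\omega(Z)]\ge\tfrac1{16}\mathbb E[Z\min\{1,\delta Z\}]=\delta/16 .$$

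Hence $\varepsilon\gtrsim\eta\delta$.

### 4) Push with any estimator

We may assume $\varepsilon\le\eta/64$. For $z>1/2$, let $b=24\max\{z,1/\delta\}$ and $x=\delta b/24\ge1$. The event $\{N_b(s)<x\}$ belongs to $\mathcal F_s$. Lemmas 4 and 5 with $\ell=1/4$ give

$$\langle f\,\mathbf 1\{N_b<x\}\rangle\le4\varepsilon+\frac{3x}{2b}=4\varepsilon+\frac\delta{16}\le\frac\eta8 .$$

Thus $\langle fN_b\rangle\ge x\eta/8$, and (9) yields

$$C(z)\gtrsim\frac{\eta\delta z^2}{\max\{z,1/\delta\}}=\eta\delta^2\,z\min\{z,1/\delta\}.$$

By (6) and (8), $\varepsilon\gtrsim\eta\delta^2$. ∎

## Appendix E: Proof of Theorem 3

**Finite variance.** Rescale time so that $\mu=1$, and let $m=\mathbb E[Z^2]\ge1$. The Paley–Zygmund inequality gives $p:=\mathbb P(Z>1/2)\ge1/(4m)$. Take any pull scheme, and let $f(s)=u_{X(s)}(1/4)$. We split $\langle f\rangle$ between blackouts and waits.

The function $J_i(z)=\int_0^z\mathbb E_i[f(t)]\,dt$ is nondecreasing. For $z>1/2$, Lemma 3 with $b=z$ gives $J_i(z)\le64\Phi_i(z)$. Therefore

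$$\mathbb E[J_i(Z)]\le\mathbb E[J_i(Z)\mid Z>1/2]\le64\,\mathbb E[\Phi_i(Z)]/p .$$

By (6), the blackouts contribute at most $64\varepsilon/p$ to $\langle f\rangle$.

Let $A_s$ be the event that $s\in[T_{k-1},\sigma_k)$ for some $k$ with $Z_k>1/2$. It belongs to $\mathcal F_s$ and implies $R(s)>s+1/4$. Lemma 4 gives $\langle f\mathbf 1_{A_s}\rangle\le4\varepsilon$. Since $Z_k$ is independent of $(X,T_{k-1},\sigma_k)$, the waits contribute at most $4\varepsilon/p$.

Hence $H(1/4)\le68\varepsilon/p\lesssim m\varepsilon$. Applying (3) with $H(Z)\le(1+Z/\sqrt m)H(\sqrt m)$ gives

$$\mathcal E_{\rm cw}(\sqrt m)\le9H(\sqrt m)\lesssim\sqrt m\,H(1/4)\lesssim m^{3/2}\varepsilon .$$

**Infinite variance.** Let $s(\ell)=\sqrt{\mathbb E[Z\min\{Z,\ell\}]}$. As $\ell\to\infty$, we have $s(\ell)\to\infty$ and $s(\ell)/\ell\le\sqrt{\mu/\ell}\to0$. Fix $\ell_1$, write $s_j=s(\ell_j)$, and take $\ell_2$ large enough that

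$$a:=\frac{s_2/\ell_2}{s_1/\ell_1}\le\frac12 .$$

Consider the birth–death chain with

$$q_{12}=q_{21}=1/\ell_1,\quad q_{34}=q_{43}=1/\ell_2,\quad q_{23}=\gamma(1-a),\quad q_{32}=\gamma a .$$

The pairs $\{1,2\}$ and $\{3,4\}$ have stationary masses $a$ and $1-a$. As $\gamma\to0$, the profiles of pair $j$ converge pointwise to $(1-e^{-2t/\ell_j})/2\asymp\min\{1,t/\ell_j\}$. The expectations $\mathbb E[Zu_i(Z)]$ converge by dominated convergence.

Apply Lemma 1(ii) to pair $j$ with $t=s_j$, and to $H$ with $t=\ell_1$. For small $\gamma$, this gives

$$\Lambda\lesssim\frac{as_1}{\ell_1}+\frac{s_2}{\ell_2}=\frac{2s_2}{\ell_2},\qquad\beta(H)\gtrsim\min\Big\{a,\frac{s_2^2}{\ell_1\ell_2}\Big\}.$$

By Theorem 1, $\mathcal E_{\rm ind}/\mathcal E^M_{\rm pull}\gtrsim\min\{\ell_1/s_1,\ s_2/\ell_1\}$. This is arbitrarily large if we first choose $\ell_1$ large and then $\ell_2$ large. ∎

## Appendix F: Proof of Theorem 4

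Let $q_i$ be the exit rate of state $i$. Then $q_i\le2$ for $i\le2$, $q_i\le2\delta^3$ for $i\ge3$, and $u_i(t)\le q_it$. Call a jump *slow* unless it is between states $1$ and $2$. In stationarity, jumps occur at rate $O(\delta)$ and slow jumps at rate $O(\delta^3)$. Call a packet *late* if its delay is $L$.

**State-independent schemes.** Considering paths with exactly one jump gives $e_1(1)\ge e^{-2}$ and $e_5(L)\ge e^{-2}$. Hence $H(1)\asymp\delta$ and $\mathbb E[ZH(Z)]=\delta H(L)\asymp\delta$. Lemma 1(ii) with $t=1$ and Theorem 1(a) give $\mathcal E_{\rm cw}\asymp\mathcal E_{\rm ind}\asymp\delta$.

Corollary 1 now gives the four remaining lower bounds. It remains to construct schemes that meet them.

For this we need one estimate. A first-step calculation shows that the mean hitting time of state $3$ is $2\delta^{-2}$ from state $2$, and $1+2\delta^{-2}$ from state $1$. Stationarity gives $P_{3j}(t)\le\pi_j/\pi_3=\delta$ for $j\le2$. Thus $e_3(t)\le2\delta+\delta^4t\le4\delta$ for $t\le2L$. Splitting at the hitting time,

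$$\int_0^{2L}\mathbb P_i(X(t)\ne3)\,dt\le11\delta^{-2},\qquad i\in\{1,2\}.\tag{10}$$

**Pull with the martingale estimator.** Lemma 1(ii) with $t=\sqrt{\delta/q_i}$ gives $\beta_i\le\sqrt{\delta q_i}$. Hence $\Lambda\lesssim\delta^{3/2}+\delta^2$, and Theorem 1(b) applies.

**Pull with a fallback estimator.** Wait $\delta$ after a reply in $\{1,2\}$, and $1/\delta$ after any other reply. Display the last sample, except that state $3$ is displayed while a query is outstanding and the last sample is in $\{1,2\}$. We classify cycles by the reply that starts them.

- Cycles started by a late reply have rate at most $1/L=\delta^3$ and mean length at most $2/\delta$.
- Cycles started by an instantaneous reply in $\{3,4,5\}$ have rate at most $\delta$. Each has mean stale time at most $\int_0^{1/\delta}2\delta^3t\,dt+\mu=2\delta$.
- In each remaining cycle, $X$ stays in $\{1,2\}$ throughout the wait with probability at least $1/2$. These cycles therefore have rate at most $2(\pi_1+\pi_2)/\delta\le2$. By (10), each has mean stale time at most $\delta^2+\delta^4\cdot11\delta^{-2}$.

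Each type contributes $O(\delta^2)$ to the error.

**Push with the martingale estimator.** Transmit whenever the channel is free and $X$ differs from the last sample. Consecutive transmissions are separated by a jump, so they have rate $O(\delta)$. Errors occur only while a packet is in flight, which takes mean time $\delta$. The error is thus $O(\delta^2)$.

**Push with a fallback estimator.** Keep the same transmissions. Display the last sample, except that state $3$ is displayed if that sample is in $\{1,2\}$ and was delivered more than $1/\delta$ ago. There are three sources of error.

- When no packet is in flight, an error requires $X$ to have stayed in state $1$ or $2$ without jumping for a time $1/\delta$. This has probability at most $e^{-1/\delta}=O(\delta^3)$.
- Transmissions with $c_{k-1},c_k\in\{1,2\}$ have rate $O(\delta)$ and are late with probability $\delta^4$. By (10), a late one causes mean stale time at most $1/\delta+11\delta^{-2}$. These contribute $O(\delta^3)$.
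- Every other transmission, apart from the first, follows a slow jump since the preceding sample. These have rate $O(\delta^3)$ and mean delay $\delta$, so they contribute $O(\delta^4)$.

The total error is $O(\delta^3)$. ∎

## References

[1] S. Liyanaarachchi, S. Ulukus, and N. Akar. Utilizing the perceived age to maximize freshness in query-based update systems. arXiv:2601.14075.

[2] N. Akar and S. Ulukus. Query-based sampling of heterogeneous CTMCs: Modeling and optimization with binary freshness. arXiv:2310.02223.

[3] S. Liyanaarachchi, S. Ulukus, and N. Akar. Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems. arXiv:2601.22098.

[4] J. P. Champati, M. Skoglund, and J. Gross. Detecting state transitions of a Markov source: Sampling frequency and age trade-off. arXiv:2001.10381.

[5] M. Zanni, M. Assaad, and T. Soleymani. Age of incorrect information for pull-based state estimation of general Markov sources. arXiv:2608.13248.

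[6] I. Cosandal, S. Ulukus, and N. Akar. Minimizing age of incorrect information in pull-based remote estimation of a Markov source. arXiv:2610.22265.

[7] S. Liyanaarachchi and S. Ulukus. Timeliness: A metric whose time has come. arXiv:2612.39811.

[8] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff. Update or wait: How to keep your data fresh. *IEEE Trans. Inf. Theory*, 2017.

[9] C.-H. Tsai and C.-C. Wang. Age-of-information revisited: Two-way delay and distribution-oblivious online algorithm. In *IEEE ISIT*, 2020.

[10] K. J. Åström and B. M. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In *IEEE CDC*, 2002.

[11] Y. Sun, Y. Polyanskiy, and E. Uysal. Sampling of the Wiener process for remote estimation over a channel with random delay. *IEEE Trans. Inf. Theory*, 2020.

[12] B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.*, 2008.

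[13] J. F. C. Kingman. *Regenerative Phenomena*. Wiley, 1972.

[14] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.
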